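\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\bn}{\mathbf n}
\newcommand{\one}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}

\title{Sample, Do Not Rank:\\Optimal Spectral Guarantees for Combinatorial Data Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixture-then-Select fixes a quota for each data domain and fills it with the highest-scoring samples. Zhang, Wang and Li (2026) bound its utility gap by a quantity $G$, the sum of the quotas weighted by operator norms of the sample interactions, and give a lower bound of $G/2$. We improve this guarantee and determine its optimal constant. Ranking, like every deterministic rule based on the scores, can lose all of $G$. We replace it by a randomized rule that uses only the scores and the norm bounds and loses $G/\sqrt3$ in expectation, plus a term logarithmic in the quotas. The constant $1/\sqrt3$ is optimal, even for rules that receive a sublinear number of additional bits about the instance. Recomputing the scores $K$ times gives the constant $1/2+O(K^{-1/2})$ at every pool size. Any constant below $1/2$ is NP-hard to achieve, even with one domain and the whole interaction matrix as input. The upper bounds need no monotonicity and allow interactions of every order.
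\end{abstract}

\section{Introduction}

How much utility must be lost when training samples are scored one at a time but act together during fine-tuning? \citet{zwl} study this question for a pool divided into $T$ domains. Their algorithm, Mixture-then-Select (MtS), predicts a count $n_c$ for each domain $c$ and takes the $n_c$ samples of largest singleton value. Their main theorem bounds its gap to the best subset of size $m$, apart from estimation and truncation errors, by
\begin{equation}\label{eq:old}
G=\sum_{c=1}^T \beta_{w,\mathrm{op}}^{(c),\mathrm{cent}}\,n_c^*\,v_{\max}+\delta_{\mathrm{op}}\,m\,v_{\max}.
\end{equation}
Here $\bn^*$ is the optimal mixture and $v_{\max}$ is the largest singleton value. The products $\beta_{w,\mathrm{op}}^{(c),\mathrm{cent}}v_{\max}$ and $\delta_{\mathrm{op}}v_{\max}$ bound the operator norms of the centered interactions within and across domains. Their lower bound is $G/2$, and they conjecture that the factor of two cannot be closed on a single instance.

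We show that the right constant depends on how the quotas are filled. For ranking it is exactly $1$, and one instance attains both terms of \eqref{eq:old}. A better guarantee therefore requires a different second stage. We propose \emph{Mixture-then-Sample}, which turns scores into inclusion probabilities through a clipped linear function and rounds these to a subset with the exact quotas. It measures no individual interaction and achieves the constant $1/\sqrt3\approx0.577$. Full knowledge of the interactions adds little to this in the worst case: the best constant in polynomial time is $1/2$, unless $\mathrm P=\mathrm{NP}$.

Our contributions are the following. \textbf{(i) Guarantee.} We reduce the gap from $G$ to $G/\sqrt3$ plus a logarithmic term, under weaker hypotheses (Theorem~\ref{thm:main}). \textbf{(ii) Rescoring.} We approach $G/2$ with a number of scoring passes that does not depend on the pool or the selection size (Theorem~\ref{thm:passes}). \textbf{(iii) Optimality.} We prove that the constants $1$, $1/\sqrt3$ and $1/2$ are best possible in their respective models, on instances that satisfy all hypotheses of the original theorem (Theorems~\ref{thm:tight} and~\ref{thm:hard}).

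\section{Related work}

\begin{table}[h]
\centering\small
\caption{The best coefficient of $G$ in the worst-case utility gap, as the quotas grow. The lower bound in the last row assumes $\mathrm P\neq\mathrm{NP}$.}
\label{tab:compare}
\begin{tabular}{lccc}
\toprule
\textbf{Selection rule} & \textbf{\citet{zwl}} & \textbf{Upper bound} & \textbf{Lower bound}\\
\midrule
Scores only, deterministic & between $1/2$ and $1$ & $1$ (MtS) & $1$ (Thm.~\ref{thm:tight}a)\\
Scores only, randomized & at most $1$ & $1/\sqrt3$ (Thm.~\ref{thm:main}) & $1/\sqrt3$ (Thm.~\ref{thm:tight}b)\\
All interactions, polynomial time & at most $1$ & $1/2+\epsilon$ (Thm.~\ref{thm:passes}) & $1/2$ (Thm.~\ref{thm:hard})\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Data attribution and selection.}
The closest work is \citet{zwl}. The two-stage design, the decomposition by domains and the cancellation of block means are theirs, and Table~\ref{tab:compare} compares the guarantees. Failures of ranking under non-additive utilities are analyzed by \citet{wang} and \citet{hu}, and \citet{tian} respond by aggregating scores nonlinearly. Sampling from scores is an established practice \citep{kirsch,wettig}. Randomization is also known to reduce minimax regret when linear costs are uncertain \citep{mastin}. Our inclusion probabilities are a capped version of sparsemax \citep{martins}. What we add is the slope that makes this rule minimax optimal against unknown interactions, and the minimax value.

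\textbf{Relaxation and rounding.}
We use the multilinear extension \citep{ccpv} and the two-coordinate move of pivotal sampling and pipage rounding \citep{dt,srinivasan,as}. That move loses nothing for submodular functions. Our interactions have both signs, and we control the loss through the random choice of the pair. Multiplicative guarantees beyond submodularity \citep{bian,ghadiri} rest on different structural conditions. Theorem~\ref{thm:passes} combines our rounding bound with two standard tools, the eigenvalue shift of \citet{hr} and the analysis of stochastic gradient steps for smooth objectives \citep{lan}.

\textbf{Hardness of approximation.}
\citet{zwl} obtain APX-hardness from MAX-CUT, which does not identify the coefficient of $G$. For the related sparse PCA problem, \citet{cpr} exclude every constant factor under the Small-Set Expansion hypothesis. Our reduction needs no such hypothesis. It starts from the smooth Label Cover subspaces of \citet{grsw} and \citet{brs}. The operator we place on them, positive on linear functions and negative on their complement, follows the Davie--Reeds construction as used by \citet{ko}. We use nonnegativity of the selection to bound its quadratic form.

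\section{Combinatorial data selection by sampling}

We describe the model (Section~\ref{sec:model}), the algorithm (Section~\ref{sec:alg}) and the guarantees (Section~\ref{sec:guarantees}). Proofs are in Appendix~\ref{app}.

\subsection{Data selection and conditional interactions}\label{sec:model}

\textbf{The selection problem.}
The pool $\cD=\{1,\dots,N\}$ is partitioned into domains $C_1,\dots,C_T$. A set $S$ has utility $u(S)$, indicator vector $\one_S$ and mixture $\bn(S)=(|S\cap C_c|)_c$. Fix $m\ge1$. Let $S^*$ maximize $u$ over sets of size $m$, and put $\bn^*=\bn(S^*)$. The \emph{gap} of a set $S$ of size $m$ is $u(S^*)-u(S)$. We write $\mathcal N_m$ for the mixtures of such sets and $U(\bn)=\max\{u(S):\bn(S)=\bn\}$.

\textbf{Interactions of every order.}
For a set function $r$ and a set $S$, let $Q(S)$ be the symmetric matrix with zero diagonal and entries
\[
Q(S)_{ij}=r(S'\cup\{i,j\})-r(S'\cup\{i\})-r(S'\cup\{j\})+r(S'),\qquad S'=S\setminus\{i,j\}.
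\]
It records how pairs interact in the presence of the rest of $S$. Given $\sigma_1,\dots,\sigma_T>0$, let $D$ be diagonal with $D_{jj}=\sigma_c$ for $j\in C_c$.

\begin{assumption}[Bounded Conditional Interactions]\label{ass}
The utility can be written as
\[
u(S)=h(\bn(S))+\sum_{j\in S}v_j+r(S)+\varepsilon(S),
\]
where $h$ is arbitrary, $|\varepsilon(S)|\le E$ whenever $|S|=m$, $r$ vanishes on sets of size at most one, and $-D\preceq Q(S)\preceq D$ for all $S\subseteq\cD$.
\end{assumption}

The hypotheses of \citet{zwl} imply Assumption~\ref{ass} with $r$ quadratic, $E$ equal to their truncation bound $E(m)$, and
\begin{equation}\label{eq:sigma}
\sigma_c=b_c+d,\qquad b_c=\beta_{w,\mathrm{op}}^{(c),\mathrm{cent}}v_{\max},\qquad d=\delta_{\mathrm{op}}v_{\max}
\end{equation}
(Appendix~\ref{app:ass}). Higher-order terms that respect the norm bound may now be kept in $r$, where they cause no truncation error. Our bounds use two quantities:
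\[
G(\bn)=\sum_c\sigma_cn_c,\qquad \Lambda(\bn)=\frac12\sum_{c:\,n_c>0}\sigma_c\,(3+\ln n_c).
\]
Under \eqref{eq:sigma}, $G(\bn^*)$ is exactly \eqref{eq:old}. The term $\Lambda$ pays for meeting the quotas exactly.

\subsection{The Mixture-then-Sample algorithm}\label{sec:alg}

Algorithm~\ref{alg} keeps Stage~1 of MtS. Stage~2 takes samples well above a threshold, discards those well below it, and randomizes in a score window of width $\sigma_c/\sqrt3$.

\begin{algorithm}[h]
\caption{Mixture-then-Sample}\label{alg}
\begin{algorithmic}[1]
\Require domains $C_c$, scores $v_j$, norm bounds $\sigma_c$, size $m$, mixture predictor $\hat g$
\State $\hat\bn\gets\arg\max_{\bn\in\mathcal N_m}\hat g(\bn)$ \Comment{Stage 1}
\For{$c=1,\dots,T$} \Comment{Stage 2}
\State $p_j\gets\min\{1,\max\{0,\sqrt3\,(v_j-\theta_c)/\sigma_c\}\}$ for $j\in C_c$, with $\theta_c$ such that $\sum_{j\in C_c}p_j=\hat n_c$
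\EndFor
\State \Return $\textsc{Round}(p)$
\end{algorithmic}
\end{algorithm}

The procedure \textsc{Round} starts from $y=p$ and treats the domains in turn. While the current domain has $\ell>0$ coordinates in $(0,1)$, it repeats the following two steps. Since the domain sum is an integer, $\ell\neq1$.
\begin{enumerate}
\item If $\ell=2$, let $i,j$ be the two fractional coordinates. If $\ell\ge3$, split them into those in $(0,\frac12]$ and those in $(\frac12,1)$, let $A$ be a largest group, and draw distinct $i,j$ uniformly from $A$.
\item Put $s_+=\min\{1-y_i,y_j\}$ and $s_-=\min\{y_i,1-y_j\}$. Let $s=s_+$ with probability $s_-/(s_++s_-)$, and $s=-s_-$ otherwise. Replace $y$ by $y+s(e_i-e_j)$.
\end{enumerate}
Each move preserves the domain sums and makes another coordinate integral. The final vector is the indicator of the output.

\subsection{Approximation guarantees}\label{sec:guarantees}

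The main theorem holds for every mixture, so it requires nothing of the predictor.

\begin{theorem}[Mixture-then-Sample Spectral Guarantee]\label{thm:main}
Under Assumption~\ref{ass}, let $S$ be the output of Stage~2 for a mixture $\bn\in\mathcal N_m$. Then $\bn(S)=\bn$ and
\begin{equation}\label{eq:main}
\E\,u(S)\;\ge\;U(\bn)-\underbrace{\frac{G(\bn)}{\sqrt3}}_{\text{interaction gap}}-\underbrace{\Lambda(\bn)}_{\text{rounding gap}}-\;2E .
\end{equation}
For each $\eta'\in(0,1)$, with probability at least $1-\eta'$, $u(S)$ is at least the right side of \eqref{eq:main} minus $(4+3\ln(1/\eta'))\sqrt{G(\bn)\Lambda(\bn)}$.
\end{theorem}

For fixed $T$ and $\sigma$, we have $G=\Theta(m)$, $\Lambda=O(\log m)$ and $\sqrt{G\Lambda}=O(\sqrt{m\log m})$. None of these depends on $N$. To include Stage~1, write $\mathcal B(\bn)=G(\bn)/\sqrt3+\Lambda(\bn)+2E$, and let $W(\bn)$ be the expected utility of Stage~2 at $\bn$.

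\begin{corollary}[End-to-End Guarantee]\label{cor}
Let $S$ be the output of Algorithm~\ref{alg}, with expectations taken over Stage~2.
\begin{enumerate}
\item[(a)] Under the hypotheses of Theorem~1 of \citet{zwl}, with probability at least $1-\eta$ over the predictor,
\[
\E\,u(S)\ge u(S^*)-\frac1{\sqrt3}\Bigl(\sum_c\beta_{w,\mathrm{op}}^{(c),\mathrm{cent}}n_c^*+\delta_{\mathrm{op}}m\Bigr)v_{\max}-\Lambda(\bn^*)-2E(m).
\]
\item[(b)] Under Assumption~\ref{ass} alone, the expected gap is at most
\[
\min\Bigl\{\mathcal B(\hat\bn)+2\max_{\mathcal N_m}|\hat g-U|,\;\;\mathcal B(\bn^*)+2\max_{\mathcal N_m}|\hat g-W|\Bigr\}.
\]
\end{enumerate}
\end{corollary}

Part (b) does not require the best mixture to be unique or separated from the others. Its second bound asks the predictor to track $W$, which a training run estimates without bias. By contrast, $U$ is the value of a hard optimization problem.

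The constant improves if scores can be recomputed in context. A \emph{scoring pass} at a set $S$ returns $v_j+r(S\cup\{j\})-r(S\setminus\{j\})$ for every $j$. For pairwise utilities this is one matrix-vector product. When $\varepsilon\equiv0$ and $h$ is known, it is the vector of one-sample differences of $u(S)-h(\bn(S))$.

\begin{theorem}[Guarantee with Rescoring]\label{thm:passes}
Under Assumption~\ref{ass}, for each $\bn\in\mathcal N_m$ and $K\ge1$, an algorithm using $K$ scoring passes and $O(KN\log N)$ further arithmetic operations returns $S$ with $\bn(S)=\bn$ and
\[
\E\,u(S)\ge U(\bn)-\Bigl(\frac12+\frac1{\sqrt K}+\frac1K\Bigr)G(\bn)-\Lambda(\bn)-2E .
\]
If $r$ is an explicitly given quadratic, the algorithm can be made deterministic.
\end{theorem}

We turn to lower bounds. Fix $T\ge1$ and $b_1,\dots,b_T,d\ge0$ with $\sigma_c=b_c+d>0$, where $d=0$ if $T=1$. Call an instance \emph{regular with quota $n$} if its utility is exactly pairwise, it satisfies all hypotheses of Theorem~1 of \citet{zwl} with the norm bounds $b_c$ and $d$, and $\bn^*=(n,\dots,n)$. Then $m=Tn$, $E=0$ and $G=n\sum_c\sigma_c$.

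A \emph{score-based rule} selects $m$ samples from knowledge of the domains, singleton values, block means, norm bounds and predictor. An \emph{$a$-bit hint} is a further input in $\{0,1\}^a$ that may depend in any way on the instance and on the rule's random bits. Hints cover adaptively chosen training runs whose outcomes are recorded in $a$ bits in total.

\begin{theorem}[Matching Lower Bounds]\label{thm:tight}
Let $n\ge2$.
\begin{enumerate}
\item[(a)] Every deterministic score-based rule without a hint, including MtS, has gap at least $G$ on some regular instance with quota $n$.
\item[(b)] Every randomized score-based rule with an $a$-bit hint, $a\ge0$, has expected gap at least
$\bigl(1/\sqrt3-3\sqrt{(a+1)/n}\,\bigr)G$ on some regular instance with quota $n$.
\end{enumerate}
\end{theorem}

Thus a fixed improvement on $1/\sqrt3$ requires $\Omega(n)$ bits about the interactions. With all interactions known, the obstacle is computational.

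\begin{theorem}[Computational Threshold]\label{thm:hard}
Fix $\kappa<1/2$ and rational $b_c,d$. Suppose that $T=1$, or that $b_c\ge d/(T-1)$ for all $c$. If a polynomial-time algorithm, given a regular instance with its full interaction matrix, always achieves gap at most $\kappa G$, then $\mathrm P=\mathrm{NP}$. If a randomized polynomial-time algorithm does so in expectation, then $\mathrm{RP}=\mathrm{NP}$.
\end{theorem}

Theorem~\ref{thm:passes} matches this threshold without any predictor. For fixed $T$ and an explicit pairwise utility, run it on each of the at most $(m+1)^T$ mixtures and keep the best output.

\section{Analysis}

\textbf{Why sampling helps.}
Ranking can be wrong in two ways at once. The optimum may gain $G/2$ from complementary pairs while the ranked set loses $G/2$ to redundant ones. A norm bound does not allow strong redundancy throughout a large family of candidates, so spreading the selection reduces the second loss. The hardest case has $3n$ tied samples for a quota of $n$.

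\textbf{Inclusion probabilities are not enough.}
Take three blocks of $m$ tied samples in one domain. Give each pair in the first block interaction $\sigma_1/(m-1)$, and each pair inside either other block the opposite interaction. Choosing a whole block at random includes each sample with probability $1/3$, as Algorithm~\ref{alg} does, yet its expected gap is $2G/3$. The random pairing in \textsc{Round} prevents this.

\textbf{Numerical instantiation and cost.}
The calibration of \citet{zwl} has $T=8$, $n_c^*=125$, $\sum_c\beta_{w,\mathrm{op}}^{(c),\mathrm{cent}}=4.076$ and $\delta_{\mathrm{op}}=0.7289$. These values give $G\approx1238\,v_{\max}$ and $G/\sqrt3+\Lambda\approx754\,v_{\max}$, a reduction of $39\%$. The thresholds $\theta_c$ are found by sorting and \textsc{Round} makes fewer than $N$ moves, so Stage~2 takes $O(N\log N)$ arithmetic operations.

\textbf{Where the result does not help.}
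We have $G/\sqrt3+\Lambda<G$ whenever every nonzero quota is at least $6$. For smaller quotas one can compare the two bounds and rank when $G$ is smaller. The high-probability bound needs much larger quotas to improve on $G$. Unlike ranking, Stage~2 takes the $T$ numbers $\sigma_c$ as input, although any valid upper bounds will do. Finally, these are worst-case results. At the calibration above both bounds exceed the measured utilities, and we report no experiments.

\section{Conclusion}

The spectral gap of combinatorial data selection has three sharp constants: $1$ for deterministic use of the scores, $1/\sqrt3$ for randomized use, and $1/2$ for polynomial time with full information. Most of the possible improvement comes from randomization. We leave open whether the rounding term $\Lambda$ can be removed, and what the exact constant is for a given number of scoring passes.

\begin{thebibliography}{99}\small
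\bibitem[Ageev and Sviridenko(2004)]{as} A.~Ageev and M.~Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. \emph{Journal of Combinatorial Optimization}, 8, 2004.
\bibitem[Bian et~al.(2017)]{bian} A.~A. Bian, J.~M. Buhmann, A.~Krause, and S.~Tschiatschek. Guarantees for greedy maximization of non-submodular functions with applications. \emph{ICML}, 2017.
\bibitem[Bri\"et et~al.(2017)]{brs} J.~Bri\"et, O.~Regev, and R.~Saket. Tight hardness of the non-commutative Grothendieck problem. \emph{Theory of Computing}, 13, 2017. Numbering follows arXiv:1412.4413.
\bibitem[Calinescu et~al.(2011)]{ccpv} G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM Journal on Computing}, 40, 2011.
\bibitem[Chan et~al.(2016)]{cpr} S.~O. Chan, D.~Papailiopoulos, and A.~Rubinstein. On the approximability of sparse PCA. \emph{COLT}, 2016.
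\bibitem[Deville and Till\'e(1998)]{dt} J.-C. Deville and Y.~Till\'e. Unequal probability sampling without replacement through a splitting method. \emph{Biometrika}, 85, 1998.
\bibitem[Ghadiri et~al.(2019)]{ghadiri} M.~Ghadiri, R.~Santiago, and B.~Shepherd. Beyond submodular maximization via one-sided smoothness. arXiv:1904.09216, 2019.
\bibitem[Goldstein(2010)]{goldstein} L.~Goldstein. Bounds on the constant in the mean central limit theorem. \emph{Annals of Probability}, 38:1672--1689, 2010.
\bibitem[Guruswami et~al.(2012)]{grsw} V.~Guruswami, P.~Raghavendra, R.~Saket, and Y.~Wu. Bypassing UGC from some optimal geometric inapproximability results. \emph{SODA}, 2012.
\bibitem[Hammer and Rubin(1970)]{hr} P.~L. Hammer and A.~A. Rubin. Some remarks on quadratic programming with 0-1 variables. \emph{RAIRO Recherche Op\'erationnelle}, 4, 1970.
\bibitem[Hoeffding(1963)]{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 1963.
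\bibitem[Hu et~al.(2024)]{hu} Y.~Hu, P.~Hu, H.~Zhao, and J.~W. Ma. Most influential subset selection: Challenges, promises, and beyond. arXiv:2409.18153, 2024.
\bibitem[Khot and O'Donnell(2009)]{ko} S.~Khot and R.~O'Donnell. SDP gaps and UGC-hardness for Max-Cut-Gain. \emph{Theory of Computing}, 5, 2009.
\bibitem[Kirsch et~al.(2023)]{kirsch} A.~Kirsch, S.~Farquhar, P.~Atighehchian, A.~Jesson, F.~Branchaud-Charron, and Y.~Gal. Stochastic batch acquisition: A simple baseline for deep active learning. \emph{TMLR}, 2023.
\bibitem[Lan(2012)]{lan} G.~Lan. An optimal method for stochastic composite optimization. \emph{Mathematical Programming}, 133, 2012.
\bibitem[Martins and Astudillo(2016)]{martins} A.~Martins and R.~Astudillo. From softmax to sparsemax: A sparse model of attention and multi-label classification. \emph{ICML}, 2016.
\bibitem[Mastin et~al.(2014)]{mastin} A.~Mastin, P.~Jaillet, and S.~Chin. Randomized minmax regret for combinatorial optimization under uncertainty. arXiv:1401.7043, 2014.
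\bibitem[Srinivasan(2001)]{srinivasan} A.~Srinivasan. Distributions on level-sets with applications to approximation algorithms. \emph{FOCS}, 2001.
\bibitem[Tian et~al.(2026)]{tian} X.~Tian, J.~Fan, R.~H.~L. Sim, Z.~Wang, N.~F. Chen, and B.~K.~H. Low. Is Data Shapley not better than random in data selection? Ask NASH. arXiv:2605.10684, 2026.
\bibitem[Wang et~al.(2024)]{wang} J.~T. Wang, T.~Yang, J.~Zou, Y.~Kwon, and R.~Jia. Rethinking Data Shapley for data selection tasks: Misleads and merits. arXiv:2405.03875, 2024.
\bibitem[Wettig et~al.(2024)]{wettig} A.~Wettig, A.~Gupta, S.~Malik, and D.~Chen. QuRating: Selecting high-quality data for training language models. \emph{ICML}, 2024.
\bibitem[Zhang et~al.(2026)]{zwl} L.~Zhang, J.~Wang, and B.~Li. Pick the mixture, not the samples: Combinatorial data selection for LLMs. arXiv:2610.14028, 2026.
\end{thebibliography}

\appendix
\section{Theory and proofs}\label{app}

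\subsection{Notation table}

\begin{center}\small
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Description}\\
\midrule
$\|z\|$, $\|z\|_*$ & $(z^\top Dz)^{1/2}$ and its dual norm $(z^\top D^{-1}z)^{1/2}$\\
$|z|_2$, $|z|_\infty$ & Unweighted Euclidean and maximum norms\\
$\cP$ & $\{y\in[0,1]^N:\sum_{j\in C_c}y_j=n_c\text{ for all }c\}$, for the mixture $\bn$ at hand\\
$G$, $\Lambda$ & $G(\bn)$ and $\Lambda(\bn)$ for that mixture\\
$R(y)$ & $\E\,r(X)$, where $X$ contains each $j$ independently with probability $y_j$\\
$F(y)$, $H(y)$ & $v^\top y+R(y)$ and its Hessian\\
$\operatorname{off}(B)$ & The matrix $B$ with its diagonal entries set to zero\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Formal assumptions and the multilinear extension}\label{app:ass}

\textbf{The hypotheses of \citet{zwl}.}
Let $u(\emptyset)=0$, $v_j=u(\{j\})$, $\varphi_{ij}=u(\{i,j\})-v_i-v_j$ for $i\ne j$, and $\varphi_{jj}=0$. Let $Q$ be obtained from $(\varphi_{ij})$ by subtracting from each off-diagonal entry the mean $\bar\varphi_{c,c'}$ of its domain block. Their Theorem~1 assumes the following.
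\begin{enumerate}
\item[(Z1)] The task utilities, which aggregate to $u$, are monotone.
\item[(Z2)] The $c$-th diagonal block of $Q$ has operator norm at most $b_c$. The matrix left after zeroing all diagonal blocks has operator norm at most $d$.
\item[(Z3)] M\"obius coefficients of order three and higher decay geometrically. Their total $\varepsilon(S)$ is bounded in absolute value by $E(m)$ when $|S|=m$.
\item[(Z4)] $U(\bn^*)$ exceeds every other value of $U$ by at least $\Delta_{\mathrm{mix}}>0$, and $\max|\hat g-U|<\Delta_{\mathrm{mix}}/2$ with probability at least $1-\eta$. If there is only one mixture, $\Delta_{\mathrm{mix}}=\infty$.
\end{enumerate}
Put $r(S)=\frac12\one_S^\top Q\one_S$ and $h(\bn)=\sum_c\bar\varphi_{c,c}\binom{n_c}2+\sum_{c<c'}\bar\varphi_{c,c'}n_cn_{c'}$. Then $Q(S)=Q$ for every $S$. By (Z2), $|z^\top Qz|\le\sum_cb_c|z_{C_c}|_2^2+d|z|_2^2=z^\top Dz$. So Assumption~\ref{ass} holds with \eqref{eq:sigma}. If some $\sigma_c$ is zero, it may be replaced by an arbitrarily small positive number.

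\textbf{Consequences of Assumption~\ref{ass}.}
All partial derivatives of $F$ are multilinear. So if $X$ has independent coordinates with mean $y$, then $\nabla F(y)=\E\,\nabla F(\one_X)$ and $H(y)=\E\,Q(X)$. The vector $\nabla F(\one_S)$ is the outcome of a scoring pass at $S$. Also $\nabla R(0)=0$, because $r$ vanishes on sets of size at most one. Hence, for $y,y'\in[0,1]^N$,
\begin{equation}\label{eq:smooth}
H(y)_{jj}=0,\quad -D\preceq H(y)\preceq D,\quad \|\nabla F(y)-\nabla F(y')\|_*\le\|y-y'\|,\quad \|\nabla R(y)\|_*\le\|y\|.
\end{equation}
Every $y\in\cP$ has $\|y\|^2\le G$, with equality at indicator vectors. If $x$ is the indicator of a set attaining $U(\bn)$ and $\bn(S)=\bn$, then $h$ cancels and
\begin{equation}\label{eq:reduce}
U(\bn)-u(S)\le F(x)-F(\one_S)+2E .
\end{equation}

\subsection{A two-point bound on the interactions}

\begin{lemma}[Two-point bound]\label{lem:two}
For all $x,p\in[0,1]^N$, $\;R(x)-R(p)\le\frac12\|x-p\|\,\|x+p\|$.
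\end{lemma}

\begin{proof}
If $N=1$ then $R\equiv0$. Otherwise, by continuity, we may assume that $x$ and $p$ are linearly independent with positive coordinates, so that $x^\top Dp>0$. Identify their span, with the norm $\|\cdot\|$, with $\mathbb C$ by a linear isometry. Choose the isometry so that the line through $x$ and $p$ becomes $\{\operatorname{Re}z=\alpha\}$ with $\alpha>0$. The arguments of $p$ and $x$ lie in $(-\pi/2,\pi/2)$ and differ by less than $\pi/2$.

The segment $\zeta(t)=(1-t)p^2+tx^2$, $0\le t\le1$, therefore avoids $0$ and has argument between $2\arg p$ and $2\arg x$. Its principal square root $z(t)$ is a smooth path from $p$ to $x$ in the cone they generate. The function
\[
(\operatorname{Re}z(t))^2=\tfrac12\bigl(|\zeta(t)|+\operatorname{Re}\zeta(t)\bigr)
\]
is convex and equals $\alpha^2$ at both ends, so $\operatorname{Re}z(t)\le\alpha$. The path thus lies in the triangle with vertices $0,p,x$, and hence in the cube. By \eqref{eq:smooth},
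\[
R(x)-R(p)\le\int_0^1|z(t)|\,|z'(t)|\,dt=\tfrac12|x^2-p^2|=\tfrac12\|x-p\|\,\|x+p\|.\qedhere
\]
\end{proof}

\subsection{Rounding to exact quotas}

\begin{lemma}[Rounding loss]\label{lem:round}
Let $p\in\cP$ and $S=\textsc{Round}(p)$.
\begin{enumerate}
\item[(a)] $\E\,F(\one_S)\ge F(p)-\Lambda$.
\item[(b)] If $p$ is the vector computed in Stage~2 of Algorithm~\ref{alg}, then with probability at least $1-\eta'$,
$F(\one_S)\ge F(p)-\Lambda-(4+3\ln(1/\eta'))\sqrt{G\Lambda}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1 (one move).}
Condition on the history before a move from $y$ in domain $c$, and write $H=H(y)$. By multilinearity the change in $F$ is exactly
\begin{equation}\label{eq:move}
\Delta=s\bigl(\partial_iF(y)-\partial_jF(y)\bigr)-s^2H_{ij}.
\end{equation}
Given the pair, $\E s=0$ and $\E s^2=s_+s_-$. The block of $H$ on $C_c$ has operator norm at most $\sigma_c$.

If $\ell=2$, then $y_i+y_j=1$ and $s_+s_-=y_iy_j\le\frac14$. In this case put $\omega=\frac14$. If $\ell\ge3$, let $k=|A|\ge\lceil\ell/2\rceil\ge2$. Let $w_j=\min\{y_j,1-y_j\}$ on $A$ and $w_j=0$ elsewhere, and put
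\[
\omega=\frac{\sum_jw_j}{2k(k-1)}.
\]
As $y_i$ and $y_j$ lie on the same side of $\frac12$, we have $s_+s_-=w_iw_j$. Since $H$ has zero diagonal, $\E\Delta=-w^\top Hw/(k(k-1))$. Moreover $|w|_2^2\le\frac12\sum_jw_j$. In both cases, therefore,
\begin{equation}\label{eq:drift}
|\E\Delta|\le\sigma_c\,\omega .
\end{equation}

\textbf{Step 2 (summing the moves).}
Write $n=n_c$; a move can occur only if $n\ge1$. When $\ell\ge3$ we have $\sum_jw_j\le\min\{k/2,n\}$, so
\[
\omega\le\min\Bigl\{\frac1{4(k-1)},\frac n{2k(k-1)}\Bigr\}.
\]
This bound decreases in $k$, so $k$ may be replaced by $\lceil\ell/2\rceil$. Each move lowers $\ell$, so each value of $\lceil\ell/2\rceil$ occurs at most twice. On every run, the moves in domain $c$ thus satisfy
\[
\sum\omega\le\frac14+\sum_{k=2}^{2n}\frac1{2(k-1)}+\sum_{k>2n}\frac n{k(k-1)}
=\frac34+\frac12\sum_{k=1}^{2n-1}\frac1k\le\frac{3+\ln n}2 .
\]
The last step uses $\sum_{k=1}^{2n-1}1/k\le\int_{1/2}^{2n}dt/t=\ln(4n)$. Summing over domains gives $\sum\sigma_c\omega\le\Lambda$ on every run. With \eqref{eq:drift}, this proves (a).

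\textbf{Step 3 (variance).}
For the vector $p$ of Stage~2, $v_j=\theta_c+\sigma_cp_j/\sqrt3$ at each fractional coordinate $j\in C_c$. Only these coordinates ever move. So in \eqref{eq:move} we may replace $\nabla F(y)$ by $g=\nabla R(y)+Dp/\sqrt3$. By \eqref{eq:smooth}, $\|g\|_*\le(1+1/\sqrt3)\sqrt G$, whence $|g_{C_c}|_2^2\le\frac52\sigma_cG$. For $\ell\ge3$,
\begin{align*}
\E\bigl[s^2(g_i-g_j)^2\bigr]&=\frac{2\sum_{i<j}w_iw_j(g_i-g_j)^2}{k(k-1)}\le\frac{2\bigl(\sum_jw_j\bigr)\bigl(\sum_jw_jg_j^2\bigr)}{k(k-1)}\le2\omega|g_{C_c}|_2^2,\\
\E\bigl[s^4H_{ij}^2\bigr]&\le\frac{\sum_iw_i\sum_jw_jH_{ij}^2}{k(k-1)}\le\omega\sigma_c^2 .
\end{align*}
Here we used $|s|\le1$, $w_j\le\frac12$, and the fact that each row of the block of $H$ has Euclidean norm at most $\sigma_c$. Both final bounds also hold for $\ell=2$, because $\E s^2\le\frac14=\omega$. Since $\sigma_c\le G$ and $\sigma_c\le\frac23\Lambda$, we obtain
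\[
\E\Delta^2\le12\,G\sigma_c\omega,\qquad|\Delta|\le(\sqrt5+1)\sqrt{\sigma_cG}\le3\sqrt{G\Lambda}.
\]

\textbf{Step 4 (tail).}
Let $\lambda=1/(3\sqrt{G\Lambda})$. As $e^t\le1+t+t^2$ for $|t|\le1$, each move satisfies
$\E e^{-\lambda\Delta}\le\exp\bigl((\lambda+12\lambda^2G)\sigma_c\omega\bigr)$ given the past. So $\exp\bigl(-\lambda\sum\Delta-(\lambda+12\lambda^2G)\sum\sigma_c\omega\bigr)$, with sums over the moves made so far, is a supermartingale. Step~2 gives
\[
\E\exp\bigl(\lambda(F(p)-F(\one_S))\bigr)\le\exp(\lambda\Lambda+4/3).
\]
Markov's inequality proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (spectral guarantee) and Corollary~\ref{cor}}

Let $x$ be the indicator of a set attaining $U(\bn)$, and let $p$ be the vector of Stage~2. The thresholds $\theta_c$ exist by continuity.

\textbf{Score gap.}
For $j\in C_c$, the number $v_j-\theta_c-\sigma_cp_j/\sqrt3$ is nonnegative if $p_j=1$, nonpositive if $p_j=0$, and zero otherwise. Its product with $x_j-p_j$ is therefore nonpositive. Sum over $j$. The thresholds cancel because $x$ and $p$ have the same domain sums, leaving
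\[
v^\top(x-p)\le\frac{p^\top D(x-p)}{\sqrt3}.
\]

\textbf{Interaction gap.}
Lemma~\ref{lem:two}, the arithmetic-geometric mean inequality and $\|x\|^2=G$ give
\[
R(x)-R(p)\le\frac{3\|x-p\|^2+\|x+p\|^2}{4\sqrt3}=\frac{G-p^\top D(x-p)}{\sqrt3}.
\]
Adding the two displays yields $F(x)-F(p)\le G/\sqrt3$. Both claims of Theorem~\ref{thm:main} now follow from Lemma~\ref{lem:round} and \eqref{eq:reduce}.

\textbf{Choice of mixture.}
For any function $f$ on $\mathcal N_m$, the inequality $\hat g(\hat\bn)\ge\hat g(\bn^*)$ implies $f(\hat\bn)\ge f(\bn^*)-2\max|\hat g-f|$. On the event in (Z4), taking $f=U$ forces $\hat\bn=\bn^*$, which proves Corollary~\ref{cor}(a). For (b), take $f=U$ and apply \eqref{eq:main} at $\hat\bn$, or take $f=W$ and apply it at $\bn^*$. \qed

\subsection{Proof of Theorem~\ref{thm:passes} (guarantee with rescoring)}

\textbf{The algorithm.}
Put $\tau=\sqrt K/2$ and $p_1=0$. For $k=1,\dots,K$, draw a set $X_k$ with independent coordinates of mean $p_k$, make a scoring pass at $X_k$, and set
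\[
g_k=\nabla F(\one_{X_k})-Dp_k,\qquad p_{k+1}=\arg\max_{p\in\cP}\bigl\{g_k^\top p-(1+\tau)\|p-p_k\|^2\bigr\}.
\]
As in Algorithm~\ref{alg}, the maximizer is a clipped linear function with one threshold per domain. Output $\textsc{Round}(p_{J+1})$ for $J$ uniform in $\{1,\dots,K\}$.

\textbf{Progress of one step.}
Let $\Psi(p)=F(p)-\frac12\|p\|^2$ and $\xi_k=\nabla\Psi(p_k)-g_k$. Given the past, $\xi_k$ has mean zero, and \eqref{eq:smooth} gives $\E\|\xi_k\|_*^2\le\E\|\one_{X_k}-p_k\|^2\le G$. Let $x$ be the indicator of a set attaining $U(\bn)$, and put $\delta_k=p_{k+1}-p_k$. Since $-2D\preceq\nabla^2\Psi\preceq0$ on the cube,
\[
\Psi(x)-\Psi(p_{k+1})\le\nabla\Psi(p_k)^\top(x-p_{k+1})+\|\delta_k\|^2.
\]
The optimality condition for $p_{k+1}$ reads
\[
g_k^\top(x-p_{k+1})\le(1+\tau)\bigl(\|x-p_k\|^2-\|x-p_{k+1}\|^2-\|\delta_k\|^2\bigr).
\]
Combining these with $-\xi_k^\top\delta_k-\tau\|\delta_k\|^2\le\|\xi_k\|_*^2/(4\tau)$ gives
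\[
\Psi(x)-\Psi(p_{k+1})\le(1+\tau)\bigl(\|x-p_k\|^2-\|x-p_{k+1}\|^2\bigr)+\xi_k^\top(x-p_k)+\frac{\|\xi_k\|_*^2}{4\tau}.
\]

\textbf{Averaging.}
Take expectations, average over $k$ and use $\|x-p_1\|^2=G$:
\[
\E\bigl[\Psi(x)-\Psi(p_{J+1})\bigr]\le\frac{(1+\tau)G}K+\frac G{4\tau}=\Bigl(\frac1K+\frac1{\sqrt K}\Bigr)G.
\]
For every $p$ we have $F(x)-F(p)\le\Psi(x)-\Psi(p)+G/2$. Lemma~\ref{lem:round}(a) and \eqref{eq:reduce} complete the bound.

\textbf{Deterministic version.}
For an explicit quadratic, use $g_k=\nabla\Psi(p_k)$ and keep the best of $p_2,\dots,p_{K+1}$ under $F$. In \textsc{Round}, always make the possible move with the largest $\Delta$. By \eqref{eq:drift} it has $\Delta\ge-\sigma_c\omega$, and the bound $\sum\sigma_c\omega\le\Lambda$ holds on every run. For rational input and a fixed perfect square $K$, this takes polynomial time. \qed

\subsection{Tightness constructions}

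All our lower bounds use one embedding, which enforces (Z1)--(Z4). Let $I_1,\dots,I_T$ be disjoint sets of size at least $n$, with union $I$. A set is \emph{admissible} if it consists of $n$ elements from each $I_c$. A symmetric matrix $B$ on $I$ is \emph{allowed} if it has zero diagonal and obeys the norm bounds in (Z2).

\begin{lemma}[Embedding]\label{lem:embed}
Each allowed $B$ defines a regular instance with quota $n$ and $C_c\supset I_c$ such that:
\begin{enumerate}
\item[(i)] $u(S)=u_0+\frac12\one_S^\top B\one_S$ for admissible $S$;
\item[(ii)] every admissible set has larger utility than every inadmissible set of size $m=Tn$;
\item[(iii)] the constant $u_0$ and the inputs of a score-based rule do not depend on $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $C_c$ consist of $I_c$ and a twin of each of its elements, so that $N=2|I|$. Let $Q=B\oplus(-B)$, with $-B$ acting on the twins. Put $\bar\sigma=\max_c\sigma_c$ and $M=2\bar\sigma m$. Twins have value $N\bar\sigma$, and elements of $I$ have value $N\bar\sigma+M$. Set $\varphi_{ij}=Q_{ij}$ within domains and $\varphi_{ij}=Q_{ij}+2M$ across domains. There are no higher-order terms, and every task has this same utility.

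Each domain block of $Q$ sums to zero. So the block means are $0$ and $2M$, the centered matrix is $Q$, and (Z2) holds. Condition (Z3) is trivial, and (Z1) follows from $|Q_{ij}|\le\bar\sigma$.

Let $u^0(S)=u(S)-\frac12\one_S^\top Q\one_S$, which does not depend on $B$. On sets of size $m$ we have $|u-u^0|\le\bar\sigma m/2=M/4$ and, for a constant $u_0$,
\[
u^0(S)=u_0-M\sum_c\bigl(|S\cap C_c|-n\bigr)^2-M\,|S\setminus I|.
\]
This gives (i) and (ii). Define $\hat g(\bn)=\max\{u^0(S):\bn(S)=\bn\}$, so that (iii) holds and $|\hat g-U|\le M/4$. The predictor equals $u_0$ at $(n,\dots,n)$ and is at most $u_0-2M$ elsewhere. Hence (Z4) holds with $\Delta_{\mathrm{mix}}\ge3M/2$.
\end{proof}

In this embedding $v_{\max}$ grows with $N$. The products $b_c$ and $d$, through which alone it enters \eqref{eq:old}, stay fixed.

Below, $\Gamma$ is the $T\times T$ matrix with $\Gamma_{cc}=b_c$ and $\Gamma_{cc'}=d/(T-1)$ for $c\ne c'$. It is symmetric and entrywise nonnegative, its row sums are $\sigma_c$, and $\|\operatorname{off}(\Gamma)\|_{\mathrm{op}}=d$. We use the following observation. Suppose each matrix $O_c$ has orthonormal columns, $\Theta$ is symmetric, and $\|\Theta\|_{\mathrm{op}}\le1$. Then the matrix with blocks
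\begin{equation}\label{eq:blocks}
B^0_{cc'}=\Gamma_{cc'}\,O_c\Theta O_{c'}^\top
\end{equation}
obeys the norm bounds in (Z2). Indeed, its off-block part is an isometric image of $\operatorname{off}(\Gamma)\otimes\Theta$.

\begin{proof}[Proof of Theorem~\ref{thm:tight}(a)]
Take $|I_c|=2n$. By Lemma~\ref{lem:embed}(iii) the rule's output does not depend on $B$, and by (ii) we may assume it is admissible. Let $y=(y_c)_c$ be its indicator on $I$, and let $x=\one-y$. Use \eqref{eq:blocks} with $O_c=[x_c,\;y_c]/\sqrt n$ and $\Theta=\operatorname{diag}(1,-1)$.

Obtain $B$ by replacing each diagonal block with $\frac{b_c}{n-1}\operatorname{off}(x_cx_c^\top-y_cy_c^\top)$, which has norm $b_c$. Then $B$ is allowed, and
\[
x^\top Bx=n\sum_{c,c'}\Gamma_{cc'}=G,\qquad y^\top By=-G .
\]
By (i), the gap is at least $G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}(b)]
\textbf{The instance.}
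Take $|I_c|=3n$, and let $x_c$ be the indicator of a uniformly random $n$-subset of $I_c$. Use \eqref{eq:blocks} with
\[
O_c=\Bigl[\frac{x_c}{\sqrt n},\;\frac{\one-x_c}{\sqrt{2n}}\Bigr],\qquad
\Theta=\frac1{3\sqrt3}\begin{pmatrix}5&-\sqrt2\\-\sqrt2&-5\end{pmatrix}.
\]
The matrix $\Theta$ has eigenvalues $\pm1$. The diagonal entries of $B^0$ in domain $c$ are at most $b_c/n$ in absolute value. Hence $B=\frac n{n+1}\operatorname{off}(B^0)$ is allowed.

\textbf{The gap of a fixed set.}
Let $y$ be the indicator of an admissible set and put $t_c=x_c^\top y_c/n$. Then $O_c^\top y_c=\sqrt n\,(t_c,(1-t_c)/\sqrt2)^\top$, and expanding gives
\[
y_c^\top O_c\Theta O_{c'}^\top y_{c'}=\frac n{6\sqrt3}\bigl[(3t_c+1)(3t_{c'}+1)-6\bigr].
\]
For $y=x$, every $t_c$ equals $1$. So $\gamma=\frac12(x^\top B^0x-y^\top B^0y)$ satisfies
\begin{align*}
\gamma&=\frac n{12\sqrt3}\sum_{c,c'}\Gamma_{cc'}\bigl[16-(3t_c+1)(3t_{c'}+1)\bigr]\\
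&\ge\frac n{12\sqrt3}\sum_c\sigma_c\bigl[16-(3t_c+1)^2\bigr]
\ge\frac n{\sqrt3}\sum_c\sigma_c\Bigl(1-\frac32\Bigl|t_c-\frac13\Bigr|\Bigr).
\end{align*}
The first inequality bounds each product by the mean of the two squares. The second uses $16-(2+3s)^2\ge12-18|s|$ for $|s|\le2/3$.

On admissible sets, the quadratic form of $B^0$ is at most $G$ in absolute value, and that of its diagonal is at most $G/n$. So $\gamma\le G$, and the gap of $y$ is at least $\frac n{n+1}(\gamma-G/n)\ge\gamma-2G/n$.

\textbf{The effect of the hint.}
Fix the rule's random bits. By Lemma~\ref{lem:embed}(iii), its output lies in a list of at most $2^a$ sets that does not depend on $x$. By (ii) we may assume that all of them are admissible. For each listed set, $t_c$ is the mean of $n$ draws without replacement from a $0/1$ population with mean $1/3$. By \citet[Theorem~4]{hoeffding}, its exponential moments are at most those for independent draws. Thus $\E e^{\lambda(t_c-1/3)}\le e^{\lambda^2/(8n)}$ for all real $\lambda$. Jensen's inequality gives
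\[
\E\max_{\text{list}}\Bigl|t_c-\frac13\Bigr|\le\inf_{\lambda>0}\Bigl(\frac{\ln2^{a+1}}\lambda+\frac\lambda{8n}\Bigr)=\sqrt{\frac{(a+1)\ln2}{2n}}.
\]
The gap, averaged over $x$ and the random bits, is therefore at least
\[
\Bigl(\frac1{\sqrt3}-\frac{\sqrt3}2\sqrt{\frac{(a+1)\ln2}{2n}}-\frac2n\Bigr)G\ge\Bigl(\frac1{\sqrt3}-3\sqrt{\frac{a+1}n}\Bigr)G .
\]
Some choice of $x$ attains at least this average.
\end{proof}

\subsection{Computational hardness}

We use two published results.

\begin{fact}[\citealp{brs}]\label{fact:brs}
For every $\xi\in(0,1)$ there is an integer $L$ for which the following problem is NP-hard. The input is a finite set $V$ and a subspace $\mathcal H\subseteq(\mathbb R^L)^V$ given by homogeneous linear equations with integer coefficients. One must distinguish two cases, where $w$ is uniform in $V$:
\begin{itemize}
\item \textsc{Yes}: some $a\in\mathcal H$ has every $a_w$ equal to a standard basis vector.
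\item \textsc{No}: every $a\in\mathcal H$ satisfies $\E_w|a_w|_\infty\le\xi\,(\E_w|a_w|_2^2)^{1/2}$.
\end{itemize}
\end{fact}

This is the real case of their Theorem~2.1 and Lemmas~3.2--3.3, with $\mathcal H$ defined by their equation~(6). In their notation, take $f$ to be the identity from $\ell_2$ to $\ell_\infty$, with $\eta=1$ and $\tau=\varepsilon=\xi/5$. The three conditions of their Theorem~3.1 hold because $|a|_\infty\le|a|_4\le|a|_2$, with equality at basis vectors.

\begin{fact}[{\citealp[Theorem~1.1 and equations~(15)--(16)]{goldstein}}]\label{fact:clt}
Let $Y_k$ be finitely many independent, bounded, mean-zero random variables with total variance $s^2>0$. Their sum can be coupled with a standard Gaussian $Z$ so that $\E|\sum_kY_k-sZ|\le s^{-2}\sum_k\E|Y_k|^3$.
\end{fact}

Fix an integer $q\ge6$, and take an instance of Fact~\ref{fact:brs} with $\xi=1/(4q^2)$. Give $\Omega=V\times[q]^L$ the uniform probability measure, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_{L_2}$. Define
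\[
\chi_k(z)=\frac{q\,\one[z_k=1]-1}{\sqrt{q-1}},\qquad\psi_a(w,z)=\sum_{k=1}^La_w(k)\,\chi_k(z).
\]
The $\chi_k$ are independent with mean zero and variance one, and $|\chi_k|\le\sqrt q$. In particular $\|\psi_a\|_{L_2}^2=\E_w|a_w|_2^2$.

Let $P$ be the orthogonal projection onto $\{\psi_a:a\in\mathcal H\}$, and let $A=2P-\mathrm{Id}$, so that $\|A\|_{\mathrm{op}}=1$. As $a$ runs over a rational basis of $\mathcal H$, the rational vectors $\sqrt{q-1}\,\psi_a$ span the range of $P$. So $A$ is rational and computable in polynomial time.

\begin{lemma}[Gap for nonnegative functions]\label{lem:gap}
Consider functions $f:\Omega\to[0,1]$ with mean $1/q$. In the \textsc{Yes} case, some such $f$ is $0/1$-valued and has $\langle f,Af\rangle=(1-2/q)/q$. In the \textsc{No} case, every such $f$ has $\langle f,Af\rangle\le1/q^2$.
\end{lemma}

\begin{proof}
We have $\langle f,Af\rangle=2\|Pf\|_{L_2}^2-\|f\|_{L_2}^2$.

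In the \textsc{Yes} case, write $a_w=e_{k(w)}$ and take $f(w,z)=\one[z_{k(w)}=1]$. Then $f-1/q$ is a multiple of $\psi_a$, and constants are orthogonal to the range of $P$. So $\|Pf\|_{L_2}^2=(1-1/q)/q$ and $\|f\|_{L_2}^2=1/q$, as required.

In the \textsc{No} case, let $a\in\mathcal H$ have $\|\psi_a\|_{L_2}=1$. For each $w$ with $a_w\ne0$, apply Fact~\ref{fact:clt} to $Y_k=a_w(k)\chi_k$. Here $\sum_k\E|Y_k|^3\le\sqrt q\,|a_w|_\infty|a_w|_2^2$. On an extension of $\Omega$ we obtain a variable $Z$ that is standard Gaussian given $w$, with
\[
\E\bigl|\psi_a-|a_w|_2Z\bigr|\le\sqrt q\;\E_w|a_w|_\infty\le\sqrt q\,\xi .
\]
When $a_w=0$, any Gaussian will do. Let $Z_+=\max\{Z,0\}$, which has second moment $\frac12$. Since $0\le f\le1$, the Cauchy--Schwarz inequality gives
\[
\langle f,\psi_a\rangle\le\E\bigl[f\,|a_w|_2Z_+\bigr]+\sqrt q\,\xi\le\frac{\|f\|_{L_2}}{\sqrt2}+\sqrt q\,\xi .
\]
This holds for every unit vector in the range of $P$, so the right side bounds $\|Pf\|_{L_2}$. Using $\|f\|_{L_2}^2\le1/q$, we conclude that
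\[
\langle f,Af\rangle\le2\sqrt{2q}\,\xi\,\|f\|_{L_2}+2q\xi^2\le2\sqrt2\,\xi+2q\xi^2\le1/q^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\textbf{The instance.}
Choose $q\ge6$ with $\frac{q-5}{2(q+1)}>\kappa$. Let $n=|\Omega|$, and let each $I_c$ be a copy of $\Omega\times[q]$. With $J_q$ the $q\times q$ all-ones matrix, put
\[
B^0=\Gamma\otimes A\otimes\frac{J_q}q,\qquad B=\frac q{q+1}\operatorname{off}(B^0).
\]
The matrix $B^0$ has the form \eqref{eq:blocks}, and its diagonal entries in domain $c$ are at most $b_c/q$ in absolute value. So $B$ is allowed. Lemma~\ref{lem:embed} turns it into a regular instance, and the whole construction takes polynomial time.

For an admissible set with indicator $y$, let $f_c(w,z)$ be the fraction of the $q$ copies of $(w,z)$ selected in $I_c$. Then $f_c:\Omega\to[0,1]$ has mean $1/q$, and
\begin{equation}\label{eq:form}
y^\top B^0y=qn\sum_{c,c'}\Gamma_{cc'}\langle f_c,Af_{c'}\rangle,\qquad\bigl|y^\top B^0y-y^\top\operatorname{off}(B^0)y\bigr|\le G/q .
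\end{equation}

\textbf{Completeness.}
In the \textsc{Yes} case, let every $f_c$ be the $0/1$ function of Lemma~\ref{lem:gap}. Then $y^\top B^0y=(1-2/q)G$, and so
\[
u(S^*)\ge u_0+\frac{q-3}{2(q+1)}\,G.
\]

\textbf{Soundness.}
For $T\ge2$, put $\bar f=\frac1T\sum_cf_c$, which also takes values in $[0,1]$ and has mean $1/q$. The sum in \eqref{eq:form} equals
\[
\frac{dT^2}{T-1}\langle\bar f,A\bar f\rangle+\sum_c\Bigl(b_c-\frac d{T-1}\Bigr)\langle f_c,Af_c\rangle .
\]
For $T=1$ it equals $b_1\langle f_1,Af_1\rangle$. In both cases the coefficients are nonnegative and add up to $\sum_c\sigma_c$. In the \textsc{No} case, Lemma~\ref{lem:gap} therefore gives $y^\top B^0y\le G/q$. By \eqref{eq:form} and Lemma~\ref{lem:embed}(ii),
\[
u(S^*)\le u_0+\frac{2}{2(q+1)}\,G .
\]

\textbf{Deciding the instance.}
The two bounds differ by $\frac{q-5}{2(q+1)}G>\kappa G$. So an algorithm with gap at most $\kappa G$ returns a set of utility above $u_0+G/(q+1)$ exactly in the \textsc{Yes} case, and $\mathrm P=\mathrm{NP}$. If only the expected gap is at most $\kappa G$, Markov's inequality shows that such a set is returned with probability bounded away from zero in the \textsc{Yes} case. No such set exists in the \textsc{No} case. Repetition gives $\mathrm{RP}=\mathrm{NP}$.
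\end{proof}

\end{document}
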